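\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\osc}{osc}

\title{Scaling laws for learning heavy-tailed infinitely-wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
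We consider the infinite-width limit of a multi-layer perceptron (MLP) whose weights in layer $\ell\ge2$ are attracted to a symmetric $\alpha_\ell$-stable law, and ask how much data is needed to learn it. For inputs of dimension $d$ and a number $N\ge d$ of noisy samples that is polynomial in $d$, we show that the Bayes-optimal error is $(d/N)^{\rho}$ up to logarithmic factors. A two-term recursion over the layers gives $\rho$ for every depth and every choice of $\alpha_\ell\in(0,2]$. The exponent is positive exactly when all $\alpha_\ell<2$, whereas the error of every kernel method stays above a constant. If the $\alpha_\ell$ are within a factor two of each other, then $\rho=1-\max_\ell\alpha_\ell/2$, and we also identify the logarithmic factor. In general, $\rho$ depends on the order of the layers and can tend to zero with the depth.
\end{abstract}

\maketitle

\section{Introduction}

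Infinite-width limits turn neural networks into objects that can be analyzed exactly. With finite-variance weights the limit is a Gaussian process \cite{Neal,LeeGP,Matthews}, and Bayesian learning reduces to kernel regression. The reduction has a price: no hidden unit adapts to the data, and in high dimension a kernel method with polynomially many samples learns only a low-degree part of its target \cite{GMMM}. Neal \cite{Neal} proposed heavy-tailed weights as a remedy, because some hidden units then keep a visible effect on the output and can represent features.

The resulting priors are now well understood. Stable limits were obtained for shallow networks in \cite{Neal,DerLee} and for deep networks with stable weights in \cite{FFP}. Jung, Lee, Lee, and Yang \cite{JLLY}, whose model is our starting point, proved that the limit is universal over domains of attraction, and they let each layer have its own index $\alpha_\ell\in(0,2]$. Later work treats dependent weights \cite{Dependent} and posterior computation \cite{LB}. These results do not say how fast one learns with such a prior, or what role the individual indices play. We answer both questions by computing the learning curve of the limit in \cite{JLLY}.

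The curve is a power law, of the kind observed for large trained models \cite{Kaplan,Hoffmann}. The idea that such laws arise when features of decreasing importance are learned one after another appears in \cite{Michaud}, and the closest theorems concern one hidden layer. Jeon and Van Roy \cite{JVR} prove an information-theoretic upper bound for an infinitely-wide shallow network built from a Dirichlet process. Defilippis, Krzakala, Loureiro, and Maillard \cite{DKLM} treat shallow targets with output weights $j^{-\gamma}$. They find the Bayes-optimal exponent $1-1/(2\gamma)$, after letting $d\to\infty$ with $N/d$ and the number of units fixed. With $\gamma=1/\alpha$, this is also our exponent for one hidden layer. See \cite{Ren} for gradient descent, \cite{NB} for extensive widths, and \cite{WZ} for sequential recovery in a particular hierarchical model. Deep Gaussian networks are studied in \cite{CKZ} with $N$ proportional to $d$. Contraction rates on smoothness classes, for finite networks with heavy-tailed priors, are proved in \cite{CE}.

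Here we prove matching exponents at every depth, for all indices $\alpha_\ell$, and throughout the range $d\le N\le d^\kappa$ with $\kappa$ arbitrary. Depth produces two effects that have no shallow counterpart. When the indices are comparable, the lightest-tailed layer sets the exponent, and each further layer with the same index costs one logarithm. When they are not, a very heavy-tailed layer contains nearly hard thresholds that magnify the errors made below it, and a lighter-tailed layer above spreads those errors over all inputs. This can be repeated, so that the exponent is smaller than that of any single layer.

Section~\ref{sec:main} states the main theorem, and Sections~\ref{sec:upper}--\ref{sec:gauss} prove it. Section~\ref{sec:size} gives a joint law in the sizes of the data set and of the predictor.

\vspace{2mm}
\paragraph{\bf Notation}
We write $\Sp$ for the unit sphere of $\R^d$, $d\ge3$, and $dx$ for its uniform probability measure. The symbols $\norm\cdot$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Sp)$. Entropy and mutual information are $H$ and $I$. For a function $F$ on an interval, $\osc(F)=\sup F-\inf F$ and $\cE(F)=\int F'^2$. We set
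\[
\gamma(a):=\min(a^2,|a|).
\]
Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters of the model and on $\kappa$, but never on $d$ or $N$. We write $\asymp$ for equality up to such constants.

\section{The Model: Learning a Heavy-tailed Multi-layer Perceptron}

A random network is drawn once, and a learner who knows its law sees noisy values of it at random inputs. The details are as follows.

\begin{enumerate}
\item (Activation) The function $\phi:\R\to[-1,1]$ is $C^2$ and satisfies
\[
\phi(0)=0,\qquad \phi'>0,\qquad |\phi''|\le C\phi'.
\]
Examples are $\tanh$ and $\frac2\pi\arctan$. The derivative is bounded, since $\phi'(y)\le C\int_y^{y+1}\phi'$.

\item (Weights and Biases) There are $L\ge1$ hidden layers, and layer $L+1$ is the output. The first-layer weight vectors $w_i$ are standard Gaussian in $\R^d$, and we set $\alpha_1=2$. For $\ell\ge2$, the weights $W^{(\ell)}_{ij}$ are i.i.d.\ and symmetric. Either their tails are regularly varying with index $\alpha_\ell\in(0,2]$, or their variance is finite and positive and $\alpha_\ell=2$. The biases of layer $\ell$ are symmetric $\alpha_\ell$-stable with scale $\sigma_\ell>0$, so their density is bounded, continuous and positive. All parameters are independent.

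\item (Finite Networks) For widths $\bn=(n_1,\dots,n_L)$ and $x\in\Sp$, let
\[
Y^{(1)}_i(x)=w_i\cdot x+B_i^{(1)},\qquad
Y^{(\ell)}_i(x)=\frac1{a_{n_{\ell-1}}(\ell)}\sum_{j\le n_{\ell-1}}W^{(\ell)}_{ij}\phi(Y_j^{(\ell-1)}(x))+B_i^{(\ell)},
\]
where $a_n(\ell)$ is the normalizing sequence of \cite[Section 2]{JLLY}. Since a stable variable need not have a variance, we take the output to be $f_\bn=\phi(Y_1^{(L+1)})$.

\item (Limit) By \cite[Theorem 5.1 and its proof]{JLLY}, as $\min_\ell n_\ell\to\infty$, each pre-activation of layer $\ell$ converges in finite-dimensional distributions to a process $Y^{(\ell)}$. Here $Y^{(1)}(x)=w\cdot x+B$, and for $\ell\ge2$,
\begin{equation}\label{eq:cf}
-\log\E e^{i\sum_jt_jY^{(\ell)}(x_j)}=\Big|\sigma_\ell\sum_jt_j\Big|^{\alpha_\ell}+c_{\alpha_\ell}\E\Big|\sum_jt_j\phi(Y^{(\ell-1)}(x_j))\Big|^{\alpha_\ell},
\end{equation}
with $c_\alpha=\int_0^\infty u^{-\alpha}\sin u\,du$ for $\alpha<2$ and $c_2=1$. The target is $f=\phi(Y^{(L+1)})$.

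\item (Tree) If $\alpha_\ell=2$, then $Y^{(\ell)}$ is Gaussian. If $\alpha_\ell<2$, then \eqref{eq:cf} is realized by the LePage series \cite{ST}
\begin{equation}\label{eq:tree}
Y(x)=B+\sum_{j\ge1}A_j\phi(Y_j(x)),
\end{equation}
which converges a.s.\ for each $x$. The $Y_j$ are independent copies of $Y^{(\ell-1)}$. The $A_j$ are the points, in decreasing order of modulus, of an independent Poisson process with intensity
\[
\nu_\ell(da)=\tfrac12\alpha_\ell|a|^{-1-\alpha_\ell}\,da .
\]
Their signs are i.i.d.\ uniform and independent of their moduli. If $\alpha_\ell<2$ for all $\ell\ge2$, iterating \eqref{eq:tree} represents $f$ as a network on a tree of depth $L$, a layered form of the Poisson weighted infinite tree \cite{AS}. Its leaves $v$ are first-layer neurons, with parameters $\theta_v=(w_v,B_v)$. We write $\theta$ for the collection of all parameters.

\item (Data and Risk) The data are $D_N=(x_i,y_i)_{i\le N}$, where $y_i=f(x_i)+\sigma\zeta_i$ and $\sigma>0$. The $x_i$ are uniform on $\Sp$ and the $\zeta_i$ are standard Gaussian, all independent of each other and of $f$. The learning curve is the Bayes risk
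\[
R(N,d):=\inf_{\hat f}\E\norm{f-\hat f(D_N)}^2=\E\norm{f-\E[f\mid D_N]}^2 .
\]
By Lemma~\ref{lem:finite}, it is the limit of the Bayes risks of the finite networks $f_\bn$.
\end{enumerate}

\section{The Learning Curve}\label{sec:main}

Let $\rho_2=(2-\alpha_2)/2$ and $\mu_2=(2-\alpha_2)/(2+\alpha_2)$. For $\ell=3,\dots,L+1$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
\rho_\ell&:=\min\Big\{\rho_{\ell-1},\ \frac{2-\alpha_\ell}{2},\ (1+\alpha_\ell)\mu_{\ell-1}\Big\},\\
\mu_\ell&:=\min\Big\{\mu_{\ell-1},\ \frac{2-\alpha_\ell}{2+\alpha_\ell},\ \frac{\rho_{\ell-1}}{\rho_{\ell-1}+\alpha_\ell}\Big\},
\end{aligned}
\end{equation}
and set $\rho:=\rho_{L+1}$. By induction, $0\le\mu_\ell\le\rho_\ell<1$, and $\rho=0$ if and only if $\alpha_\ell=2$ for some $\ell\ge2$.

\begin{theorem}\label{thm:main}
Let $\alpha_2,\dots,\alpha_{L+1}\in(0,2]$ and $\kappa\ge1$. There are $c,C,d_0>0$ such that the following hold for $d\ge d_0$ and $d\le N\le d^\kappa$, with $\lambda:=\log(eN/d)$.
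\begin{enumerate}[(a)]
\item In all cases,
\[
c\,\lambda^{-C}\Big(\frac dN\Big)^{\rho}\le R(N,d)\le C\lambda^{L+1}\Big(\frac dN\Big)^{\rho}.
\]
\item Suppose that $\alpha_*:=\max_{\ell\ge2}\alpha_\ell<2$ is attained by exactly $r$ layers, and that $\alpha_\ell>\alpha_j/2$ whenever $2\le j<\ell$. Then
\[
R(N,d)\asymp\Big(\frac dN\Big)^{1-\alpha_*/2}\lambda^{r-1}.
\]
\item If $\alpha_\ell=2$ for some $\ell\ge2$, then $R(N,d)\ge c$.
\end{enumerate}
The upper bounds hold for all $N\ge d\ge3$.
\end{theorem}

\begin{remark}
If all layers $\ell\ge2$ share one index $\alpha<2$, then (b) gives
\[
R(N,d)\asymp(d/N)^{1-\alpha/2}\log^{L-1}(eN/d).
\]
So $O(d)$ samples suffice for any fixed accuracy. By Theorem~\ref{thm:linear}, a kernel method cannot reach a small error with any polynomial number of samples.
\end{remark}

\begin{remark}
The factor $1/2$ in (b) is sharp. If a layer with $\alpha_\ell<\alpha_*/2$ comes after a layer of index $\alpha_*$, then \eqref{eq:rec} gives $\rho<1-\alpha_*/2$. The order of the layers therefore matters. For $L=2$, the indices $(\alpha_2,\alpha_3)=(\frac14,\frac32)$ give $\rho=\frac14$, while $(\frac32,\frac14)$ give $\rho=\frac5{28}$. If the indices alternate as $b,a,b,a,\dots$ with $2a<b<2$, then each pair of layers applies the map $z\mapsto(1+a)z/(z+b)$, starting from $z=1-b/2$. Hence $\rho\to\max(0,1+a-b)$ as $L\to\infty$.
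\end{remark}

\begin{remark}
The risk is averaged over the prior, and the widths tend to infinity before $N$ and $d$ do. We make no claim about efficient computation of the posterior. In (a), the power of the logarithm is not determined.
\end{remark}

\paragraph{\bf Heuristic of the proof}
A leaf has about $d$ parameters, so it is learned once its mean-square influence on $f$ exceeds $d/N$. A small weight $a$ on its path multiplies this influence by $a^2$. A large weight multiplies it only by $|a|$, since the receiving neuron is saturated outside a set of inputs of measure about $1/|a|$. This explains $\gamma$. A neuron has on average about $b^{-\alpha_\ell}$ incoming weights of size $b$. Thus about $M=\prod b_\ell^{-\alpha_\ell}$ leaves have path weights of sizes $b_2,\dots,b_{L+1}$, and each has influence $\pi=\prod\gamma(b_\ell)$.

At $\pi\approx d/N$ these leaves contribute $M\pi$ to the risk, provided that their joint effect does not push the neurons on the path into saturation. Maximizing $M\pi$ under this constraint leads to \eqref{eq:rec}. One can think of $\rho_\ell$ as the exponent for learning a neuron of layer $\ell$, and of $\mu_\ell$ as the exponent for learning its sign. The main difficulty in the lower bound is that $M$ can be much larger than $d$. We must show that the unlearned leaves cannot be learned collectively either.

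\section{The Upper Bound}\label{sec:upper}

Since $R\le1$, we may assume that $\alpha_\ell<2$ for all $\ell\ge2$. We bound the risk by a mutual information and bound the latter by compressing the network, as in \cite{HO,JVR}. To make compression work inductively, we measure its accuracy against test functions of arbitrary steepness.

\begin{definition}\label{def:J}
Consider a neuron of layer $\ell$, with pre-activation $Y$ and parameter tree $\theta$. A \emph{code} is a random variable $U$ defined jointly with $\theta$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $U$, and let $Y'$ be its pre-activation. For $s\ge t\ge1$, let $J_\ell(s,t)$ be the infimum of $I(\theta;U)/d+\epsilon$ over codes $U$ and numbers $\epsilon\ge0$ such that
\begin{equation}\label{eq:acc}
\E\big(F(Y(x))-F(Y'(x))\big)^2\le\epsilon\Big(\frac{\cE(F)}s+\frac{\osc(F)^2}t\Big)
\end{equation}
for all $x\in\Sp$ and all bounded monotone $C^1$ functions $F$ on $\R$.
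\end{definition}

The function $J_\ell$ is nondecreasing in both arguments.

\begin{lemma}\label{lem:J}
Let $s\ge t\ge1$.
\begin{enumerate}[(i)]
\item $J_1(s,t)\le C\log(et)$.
\item $J_\ell(s,t)\le C\big(t/K+J_\ell(tK,t)\big)$ for every $K\ge1$.
\item If $\ell\ge2$ and $s\le t^2$, then, with $\alpha=\alpha_\ell$, $s_a=s\gamma(a)$ and $t_a=\min(t,ta,s_a)$,
\[
J_\ell(s,t)\le Cs^{\alpha/2}+C\int_{s^{-1/2}}^\infty J_{\ell-1}(s_a,t_a)\,a^{-1-\alpha}\,da .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Standardize $(w,B)$ and write it as $\sqrt{1-\delta^2}\,U+\delta V$, where $U,V$ are independent standard Gaussians in $\R^{d+1}$ and $\delta=1/(2t)$. Then $I(\theta;U)=(d+1)\log(2t)$. Also $Y(x)=Z+\Delta$, where $Z$ is a Gaussian function of $U$ with variance at least $3/4$, and $\Delta$ is independent of $U$ with $\E|\Delta|\le C/t$. Compare both $F(Y(x))$ and $F(Y'(x))$ with $F(Z)$. Lemma~\ref{lem:smooth}(i) gives \eqref{eq:acc} with $\epsilon=C$.

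(ii) Take a code that satisfies \eqref{eq:acc} for $(tK,t)$. Let $\bar F(y)$ be the average of $F$ over $[y-1/K,y+1/K]$. Then $\osc(\bar F)\le\osc(F)$ and $\cE(\bar F)\le K\osc(F)^2$. Moreover, $|F(y)-\bar F(y)|\le|F(y+1/K)-F(y-1/K)|$. Since $Y(x)$ has a bounded density, Lemma~\ref{lem:smooth}(i) and \eqref{eq:acc} for $\bar F$ give
\[
\E\big(F(Y(x))-F(Y'(x))\big)^2\le C(t/K+\epsilon)\osc(F)^2/t .
\]

(iii) Put $h=s^{-1/2}$, and note that $s_a\ge t_a\ge1$ for $a\ge h$. In \eqref{eq:tree}, let $\hat B=\lfloor tB\rfloor/t$, and let $\hat A_j$ be $A_j$ rounded toward zero to a multiple of $h$. If $a:=|\hat A_j|>0$, then $a\le|A_j|\le2a$. In that case encode the subtree $\theta_j$, using independent randomness, by a code $U_j$ for $(s_a,t_a)$ whose information $I_j$ and accuracy $\epsilon_j$ satisfy
\[
I_j/d+\epsilon_j\le J_{\ell-1}(s_a,t_a)+1.
\]
The other subtrees are not encoded, and for them we set $I_j=\epsilon_j=0$. Let $U=(\hat B,\hat A,(U_j))$. The expected number of encoded subtrees is $h^{-\alpha}=s^{\alpha/2}$.

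\emph{Information.} We have $I(\theta;U)\le H(\hat B)+H(\hat A)+\E\sum_jI_j$ and
\[
H(\hat B)\le H(\lfloor B\rfloor)+\log(t+2)\le Cs^{\alpha/2}.
\]
The sequence $\hat A$ is determined by its signs and by the counts $\#\{j:|\hat A_j|=ih\}$, $i\ge1$. The $i$-th count has mean at most $2h^{-\alpha}i^{-1-\alpha}$. Fix $\vartheta\in(\frac1{1+\alpha},1)$. A nonnegative integer variable of mean $m$ has entropy at most $\log(1+m)+m\log(1+1/m)\le Cm^\vartheta$. Summing over $i$ and adding $h^{-\alpha}\log2$ for the signs gives $H(\hat A)\le Cs^{\alpha/2}$.

\emph{Accuracy.} Fix $x$ and $F$, and let $\Xi=\cE(F)/s+\osc(F)^2/t$. Given $U$, the coordinates $B$, $A=(A_j)_j$, $\theta_1,\theta_2,\dots$ are independent. By the Efron--Stein inequality \cite{BLM}, the left side of \eqref{eq:acc} is at most the sum of the mean-square changes caused by resampling one coordinate given $U$.

Resampling $B$ moves $Y$ by at most $1/t$. By monotonicity and Lemma~\ref{lem:smooth}(i), this contributes at most $C\Xi$.

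For $A$, compare both values of $Y$ with $\hat Y=B+\sum_j\hat A_j\phi(Y_j)$. Independence of the signs gives
\[
\E(Y-\hat Y)^2\le\int\min(a^2,h^2)\,\nu_\ell(da)=Ch^{2-\alpha}.
\]
Integrating over $B$ first and using Lemma~\ref{lem:smooth}(i), we find that this coordinate contributes at most $Ch^{2-\alpha}\cE(F)\le Cs^{\alpha/2}\Xi$.

For $\theta_j$, let $F_j(y)=F\big(B+A_j\phi(y)+\sum_{i\ne j}A_i\phi(Y_i)\big)$. This function is monotone and, given $A$, independent of $(\theta_j,\theta_j')$. Lemma~\ref{lem:smooth}(ii) and (iv) give
\begin{align*}
\E[\cE(F_j)\mid A]&\le C\gamma(A_j)\cE(F),\\
\E[\osc(F_j)^2\mid A]&\le C\min\{\gamma(A_j)\cE(F),\ \min(1,|A_j|)\osc(F)^2\}.
\end{align*}
If $\theta_j$ is encoded, it follows that $\E[\cE(F_j)/s_a+\osc(F_j)^2/t_a\mid A]\le C\Xi$. So its contribution given $A$ is at most $C\epsilon_j\Xi$. The subtrees that are not encoded contribute in total at most
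\[
C\cE(F)\int_{|a|<h}a^2\,\nu_\ell(da)\le Cs^{\alpha/2}\Xi .
\]
Thus \eqref{eq:acc} holds with $\epsilon=Cs^{\alpha/2}+C\E\sum_j\epsilon_j$. Campbell's formula and the monotonicity of $J_{\ell-1}$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:exp}
For $\ell\ge2$ and $t,K\ge1$,
\begin{equation}\label{eq:Jbound}
J_\ell(tK,t)\le C\,t^{1-\rho_\ell}\min(K,t^{\mu_\ell})^{\rho_\ell/\mu_\ell-1}\log^\ell(et).
\end{equation}
\end{lemma}

\begin{proof}
Set $\rho_1=\mu_1=1$. Then \eqref{eq:rec} also holds for $\ell=2$, and \eqref{eq:Jbound} holds for $\ell=1$ by Lemma~\ref{lem:J}(i). Assume it for $\ell-1$, and write $\alpha=\alpha_\ell$, $\bar\rho=\rho_{\ell-1}$, $\bar\mu=\mu_{\ell-1}$ and $p=\bar\rho/\bar\mu-1\ge0$. By Lemma~\ref{lem:J}(ii), applied with $t^{\mu_\ell}$ in place of $K$, it suffices to treat $1\le K\le t^{\mu_\ell}$.

Apply Lemma~\ref{lem:J}(iii) with $s=tK$. Up to a factor $C\log^{\ell-1}(et)$, the quantity $J_{\ell-1}(s_a,t_a)$ is at most
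\[
\begin{cases}
(tKa^2)^{1-\bar\rho},&(tK)^{-1/2}\le a\le1/K,\\
(ta)^{1-\bar\rho}(Ka)^p,&1/K\le a\le1,\\
t^{1-\bar\rho}(Ka)^p,&1\le a\le t^{\bar\mu}/K,\\
t^{1-\bar\mu},&a\ge t^{\bar\mu}/K.
\end{cases}
\]
After multiplication by $a^{-\alpha}$, each line is a power of $a$, so it is largest at an endpoint. The first three intervals have measure at most $C\log(et)$ under $da/a$, and the last integral is explicit. Therefore
\[
J_\ell(tK,t)\le C\log^\ell(et)\max\big\{(tK)^{\alpha/2},\ K^\alpha(t/K)^{1-\bar\rho},\ t^{1-\bar\rho}K^p,\ K^\alpha t^{1-(1+\alpha)\bar\mu}\big\}.
\]
These four terms and the claimed bound are powers of $K$. So we need only compare them at $K=1$ and $K=t^{\mu_\ell}$. At $K=1$, each term is at most $t^{1-\rho_\ell}$ by the definition of $\rho_\ell$. At $K=t^{\mu_\ell}$, each term is at most $t^{1-\mu_\ell}$. For the first this is the inequality $\mu_\ell\le(2-\alpha)/(2+\alpha)$, for the second it is $\mu_\ell\le\bar\rho/(\bar\rho+\alpha)$, and for the last two it follows from $\mu_\ell\le\bar\mu$.
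\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Write $J_\ell(t)=J_\ell(t,t)$. Taking $F=\phi$ in Definition~\ref{def:J}, we obtain for each $t\ge1$ a code with
\begin{equation}\label{eq:code}
I(\theta;U)\le d\,(J_{L+1}(t)+1),\qquad\E\norm{f-\E[f\mid U]}^2\le C(J_{L+1}(t)+1)/t .
\end{equation}
Let $t=N/d$. Since $I(\theta;D_N)\le I(\theta;U)+I(\theta;D_N\mid U)$, Lemma~\ref{lem:info} gives
\[
R(N,d)\le C(J_{L+1}(t)+1)/t .
\]
The bound in (a) now follows from Lemma~\ref{lem:exp} with $K=1$.

For (b), suppose that $J_{\ell-1}(t)\le Ct^\beta\log^{m-1}(et)$ with $0<\beta<\alpha:=\alpha_\ell$. For $\ell=2$ this holds with $\beta=\alpha_2/4$ and $m=1$. Apply Lemma~\ref{lem:J}(iii) with $s=t$, and use $J_{\ell-1}(s_a,t_a)\le J_{\ell-1}(s_a)$. Since $\beta<\alpha$, the range $a>1$ contributes at most $Ct^\beta\log^{m-1}(et)$. With $z=ta^2$, the range $a\le1$ contributes at most
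\[
Ct^{\alpha/2}\int_1^tz^{\beta-\alpha/2-1}\log^{m-1}(ez)\,dz\le
\begin{cases}
Ct^{\alpha/2},&\beta<\alpha/2,\\
Ct^\beta\log^m(et),&\beta=\alpha/2,\\
Ct^\beta\log^{m-1}(et),&\beta>\alpha/2.
\end{cases}
\]
Thus the power at layer $\ell$ is $\frac12\max_{2\le j\le\ell}\alpha_j$, and $m$ counts the layers that attain this maximum. The hypothesis of (b) lets the induction continue, and it ends with $J_{L+1}(t)\le Ct^{\alpha_*/2}\log^{r-1}(et)$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We continue to assume that $\alpha_\ell<2$ for all $\ell\ge2$. We reveal the whole network to the learner, except for the leaves whose path weights have prescribed sizes.

For a leaf $v$, let $a(v)=(a_2,\dots,a_{L+1})$, where $a_\ell$ is the weight of the edge by which its path enters layer $\ell$. Let $G_v(x,u)$ be the value of $f(x)$ when $\phi(Y_v(x))$ is replaced by $u\in[-1,1]$. A prime on $G_v$ denotes the derivative in $u$.

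The Mecke formula \cite[Theorem 4.1]{LP}, applied once per layer, gives
\begin{equation}\label{eq:mecke}
\E\sum_v\Psi(v)=\int\E_a[\Psi]\,\nu_2(da_2)\cdots\nu_{L+1}(da_{L+1})
\end{equation}
for nonnegative functions $\Psi$ of the tree with a marked leaf. Under $\E_a$, the marked path has weights $a$. The remaining inputs $Z_2,\dots,Z_{L+1}$ of its neurons, biases included, are independent copies of $Y^{(2)},\dots,Y^{(L+1)}$, each with its own tree. So $G(x,u)=\phi(Y_{L+1})$, where
\begin{equation}\label{eq:spine}
Y_2=a_2u+Z_2(x),\qquad Y_\ell=a_\ell\phi(Y_{\ell-1})+Z_\ell(x),\qquad G'(x,u)=\prod_{\ell=2}^{L+1}a_\ell\phi'(Y_\ell).
\end{equation}
Integrate over $Z_2,Z_3,\dots$ in turn, using Lemma~\ref{lem:smooth}(ii)--(iv) and Lemma~\ref{lem:density}. For all $x$, and all $x'$ with $|x\cdot x'|\le\frac12$, this gives
\begin{equation}\label{eq:gain}
\E_a\cE(G(x,\cdot))\le C\prod_\ell\gamma(a_\ell),\qquad
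\E_a\big[\cE(G(x,\cdot))\,\cE(G(x',\cdot))\big]\le C\prod_\ell\gamma(a_\ell)^2 .
\end{equation}

Given a Borel set $\cA\subset(0,\infty)^L$, call $v$ \emph{hidden} if the vector $|a(v)|$ of absolute values lies in $\cA$. Let $S$ be the set of hidden leaves, and let $M=\E|S|$. Let $\cG$ be generated by all parameters except $(\theta_v)_{v\in S}$. Conditional expectation given $\cG$ is integration over these i.i.d.\ variables. We write $\tilde G,\tilde Y_\ell,\tilde Z_\ell$ for the quantities obtained by resampling all of them.

\begin{proposition}\label{prop:lower}
For every $\kappa\ge1$ there are an integer $k$ and $\eta\in(0,1)$ with the following property. Let $\cA\subset[d^{-\kappa},d^\kappa]^L$, $\pi>0$ and $1\le K\le d^{\kappa L}$. Suppose that, whenever $|a|\in\cA$,
\begin{itemize}
\item[(H1)] $\prod_\ell\gamma(a_\ell)\le C_0\pi$ and $\prod_\ell a_\ell^2\le C_0K\pi$;
\item[(H2)] $|a_2\cdots a_\ell|\le\eta$ for every $\ell\ge2$;
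\item[(H3)] $\E_a|G'(x,0)\tilde G'(x,0)|\ge\pi/C_0$ for every $x$.
\end{itemize}
Then for $d\ge d_0$ we have $\E\norm{f-\E[f\mid\cG]}^2\le CM\pi$, and for every random variable $U$,
\[
I(\theta;U\mid\cG)\le\frac{c\,dM}{\log^k(eK)}\quad\Longrightarrow\quad\E\norm{f-\E[f\mid U,\cG]}^2\ge cM\pi .
\]
The constants $c,C,d_0$ depend only on the model, $\kappa$ and $C_0$.
\end{proposition}

\begin{proof}
The first claim follows from the Efron--Stein inequality given $\cG$, the bound $\osc(G)^2\le2\cE(G)$, \eqref{eq:mecke} and \eqref{eq:gain}. For the second, we construct a test function that correlates with $f$ and whose conditional mean is small.

\smallskip
\noindent{\bf Step 1: the test function.}
By Lemma~\ref{lem:chi}, we can fix $k\ge8L\kappa+4$ such that the zonal harmonics $\psi_w$ of degree $k$ satisfy
\[
\chi_d:=\E[\phi(w\cdot x+B)\psi_w(x)]\to\chi\ne0 .
\]
For $v\in S$, let $g_v(x)=\E[f(x)\psi_{w_v}(x)\mid\cG]$.

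By \eqref{eq:spine}, (H2) and $|\phi''|\le C\phi'$, the derivative of $\log|G_v'(x,u)|$ in $u$ has modulus at most $C\eta$. Hence $G_v(x,u)=G_v(x,0)+G_v'(x,0)(u+O(\eta))$, uniformly for $|u|\le1$. The function $G_v$ does not depend on $\theta_v$, and $\psi_{w_v}(x)$ has mean zero and variance one. So the integral of $f(x)\psi_{w_v}(x)$ over $\theta_v$ equals $G_v'(x,0)(\chi_d+O(\eta))$. Fix $\eta$ so small that the last factor is within $|\chi|/2$ of $\chi$ for large $d$. Since the sign of $G_v'$ is $\cG$-measurable,
\[
|g_v(x)|\asymp\E\big[|G_v'(x,0)|\bigm|\cG\big].
\]
Now (H1) and (H3) give
\begin{equation}\label{eq:g}
g_v(x)^2\le CK\pi,\qquad\E_a\norm{g_v}^2\ge c\pi .
\end{equation}
We also have $G'(x,0)^2\le C\cE(G(x,\cdot))\le CK\pi$, and the pairs with $|x\cdot x'|>\frac12$ have measure at most $2e^{-d/8}$. By Jensen's inequality and \eqref{eq:gain},
\[
\E_a\norm{g_v}^4\le C\,\E_a\Big(\int\cE(G(x,\cdot))\,dx\Big)^2\le C\pi^2(1+K^2e^{-d/8})\le C\pi^2 .
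\]
Therefore, for a large constant $C_1$, the $\cG$-measurable set $S'=\{v\in S:\norm{g_v}^2\le C_1\pi\}$ satisfies
\[
\tau:=\E\sum_{v\in S'}\norm{g_v}^2\ge cM\pi .
\]
Define $T=\sum_{v\in S'}g_v\psi_{w_v}$. Given $\cG$ and $x$, the variables $\psi_{w_v}(x)$ are independent, so
\begin{equation}\label{eq:T}
\E[T\mid\cG]=0,\qquad\E\norm T^2=\E\langle f,T\rangle=\tau .
\end{equation}

\smallskip
\noindent{\bf Step 2: its conditional mean.}
Let $q$ be a spherical harmonic of degree $k$ and norm one, and let $v\in S'$. Use H\"older's inequality with $p=1+\log(eK)$, together with \eqref{eq:g} and \eqref{eq:hyper}:
\begin{equation}\label{eq:Lambda}
\norm{g_vq}^2\le(C_1\pi)^{1-1/p}(CK\pi)^{1/p}(2p)^k\le C\pi\log^k(eK)=:\Lambda .
\end{equation}

Work conditionally on $\cG$ for the moment. For $v,v'\in S'$, set
\[
Z_{vv'}(w,w')=\Lambda^{-1}\langle g_v\psi_w,g_{v'}\psi_{w'}\rangle .
\]
By \eqref{eq:Lambda}, the projection of $\Lambda^{-1}g_vg_{v'}\psi_w$ onto the harmonics of degree $k$ has norm at most one. Thus $|Z_{vv'}|\le1$, and by \eqref{eq:expmom},
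\begin{equation}\label{eq:Zmom}
\E_{w'}\exp\big(c_1d\,|Z_{vv'}(w,w')|^{2/k}\big)\le2\qquad\text{for every }w\ne0.
\end{equation}
Let $\theta'$ be a conditionally independent copy of $\theta$ given $(U,\cG)$, and put
\[
\Phi_v=c_1d\sum_{v'\in S'}\big(|Z_{vv'}(w_v,w'_{v'})|^{2/k}-d^{-1/2}\big)_+ .
\]
Under the product of the laws of $\theta_v$ and $\theta'$, the summands are independent given $w_v$. By \eqref{eq:Zmom}, the mean of $e^{\Phi_v}$ under that product is at most $(1+2e^{-c_1\sqrt d})^{|S|}$. The Donsker--Varadhan inequality \eqref{eq:DV} then gives, under the true joint law,
\[
\E\Phi_v\le I(\theta_v;\theta')+2|S|e^{-c_1\sqrt d}.
\]
The $\theta_v$, $v\in S$, are independent, so $\sum_vI(\theta_v;\theta')\le I(\theta;\theta')\le I(\theta;U)$. Moreover, every $z\in[0,1]$ satisfies $z\le2(z^{2/k}-d^{-1/2})_++2^{k/2}d^{-k/4}$. Hence
\[
\E\sum_{v,v'\in S'}|Z_{vv'}(w_v,w'_{v'})|\le C\big(I(\theta;U)/d+|S|^2d^{-k/4}\big).
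\]

Now average over $\cG$. A neuron has on average at most $d^{2\kappa}$ incoming weights of modulus at least $d^{-\kappa}$. So \eqref{eq:mecke} gives $\E|S|^2\le M(1+Ld^{2L\kappa})$. Let $\bar T=\E[T\mid U,\cG]$, and let $T'$ be $T$ evaluated at $\theta'$. By our choice of $k$,
\begin{equation}\label{eq:Tbar}
\E\norm{\bar T}^2=\E\langle T,T'\rangle\le C\pi\log^k(eK)\,\frac{I(\theta;U\mid\cG)+M}{d}.
\end{equation}

\smallskip
\noindent{\bf Step 3: conclusion.}
Let $\hat f=\E[f\mid U,\cG]$. By \eqref{eq:T} and the first claim,
\[
\E\langle f-\hat f,T\rangle=\tau-\E\langle f-\E[f\mid\cG],\bar T\rangle\ge\tau-\big(CM\pi\,\E\norm{\bar T}^2\big)^{1/2}.
\]
Since $K\le d^{\kappa L}$, we have $\log^k(eK)/d\to0$. So if the constant in the hypothesis on $U$ is small and $d$ is large, \eqref{eq:Tbar} shows that the right side is at least $\tau/2$. The Cauchy--Schwarz inequality gives $\E\norm{f-\hat f}^2\ge\tau/4$.
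\end{proof}

It remains to choose $\cA$. A \emph{pattern} of height $\ell$ is a sequence $(b_2,\dots,b_\ell)$ of positive numbers. Starting from $\pi_1=V_1=\Delta_1=1$, define
\[
\pi_i=\gamma(b_i)\pi_{i-1},\qquad V_i=b_i^{-\alpha_i}\gamma(b_i)V_{i-1},\qquad\Delta_i=\max\big(b_i\Delta_{i-1},\ \mathbf 1_{\{b_i<1\}}\sqrt{V_i}\big).
\]
These represent the influence of one hidden leaf, the total influence of the hidden leaves, and the fluctuation they cause along a marked path. The pattern is \emph{admissible} if $\Delta_i\le1$ for all $i\le\ell$.

\begin{lemma}\label{lem:adm}
Let $\eta\in(0,1)$, and let $(b_\ell)$ be an admissible pattern of height $L+1$. Then $\cA=\prod_\ell[\eta b_\ell/2,\eta b_\ell]$ satisfies \textup{(H1)--(H3)} with $\pi=\pi_{L+1}$ and $K=\prod_\ell\max(1,b_\ell)$, and $M\pi\asymp V_{L+1}$. The constants depend on $\eta$ but not on the pattern.
\end{lemma}

\begin{proof}
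Condition (H1) and the formula for $M\pi$ follow from the definitions. Condition (H2) holds because $b_2\cdots b_\ell\le\Delta_\ell\le1$.

For (H3), fix $x$, take $u=0$ in \eqref{eq:spine}, and let $B_\ell$ be the bias in $Z_\ell$. If $b_\ell<1$, then the Efron--Stein inequality, \eqref{eq:mecke}, and \eqref{eq:gain} for trees of smaller depth give
\[
\E_a(Z_\ell-\tilde Z_\ell)^2\le Cb_\ell^{2-\alpha_\ell}V_{\ell-1}=CV_\ell\le C\Delta_\ell^2 .
\]
If $b_\ell\ge1$, then with probability at least $\exp(-(2/\eta)^{\alpha_\ell})$ no weight at the root of the tree of $Z_\ell$ has modulus in $[\eta b_\ell/2,\eta b_\ell]$. On that event $Z_\ell=\tilde Z_\ell$. The law of $Z_\ell(x)-B_\ell$ depends on neither $x$ nor $d$. So in both cases, for a large constant $C_2$, the event
\[
\Omega_\ell=\{|Z_\ell-B_\ell|\le C_2,\ |Z_\ell-\tilde Z_\ell|\le C_2\Delta_\ell\}
\]
has probability at least $c$. These events are independent of each other and of $B_2,\dots,B_{L+1}$. On their intersection, induction along \eqref{eq:spine} gives $|Y_\ell-\tilde Y_\ell|\le C\Delta_\ell\le C$.

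On this intersection, reveal $B_2,B_3,\dots$ in turn, and require that $|Y_\ell|\le\min(1,1/b_{\ell+1})$, where $b_{L+2}:=1$. If the earlier requirements hold, then $|Y_\ell-B_\ell|\le C$, because $|\phi(y)|\le C|y|$. So the requirement at layer $\ell$ has conditional probability at least $c\min(1,1/b_{\ell+1})$. Altogether we obtain an event of probability at least $c/K$ on which all $Y_\ell$ and $\tilde Y_\ell$ are bounded. On it, $|G'\tilde G'|\ge c\prod_\ell b_\ell^2=cK\pi$.
\end{proof}

\begin{lemma}\label{lem:patterns}
For $\ell\ge2$ and $\delta\in(0,1)$, there are admissible patterns of height $\ell$ of both of the following types:
\[
\textup{(I)}\quad\pi_\ell=\delta,\ \ V_\ell=\delta^{\rho_\ell};\qquad\qquad
\textup{(II)}\quad\Delta_\ell\le\delta,\ \ V_\ell=\delta^2,\ \ \pi_\ell=\delta^{1+1/\mu_\ell}.
\]
Their entries are powers of $\delta$ whose exponents depend only on $\alpha_2,\dots,\alpha_\ell$.
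\end{lemma}

\begin{proof}
We use induction and realize every term of the two minima in \eqref{eq:rec}, replacing $\delta$ by a positive power of itself when necessary. Write $\alpha=\alpha_\ell$.

The pattern $(1,\dots,1,b)$ with $b<1$ has $\pi_\ell=b^2$ and $V_\ell=\Delta_\ell^2=b^{2-\alpha}$. It realizes both middle terms, and it settles $\ell=2$. Appending $b_\ell=1$ to a pattern of height $\ell-1$ realizes the first terms.

Appending $b_\ell=1/\delta$ to a pattern of type (II) gives $\Delta_\ell\le1$, $\pi_\ell=\delta^{1/\mu_{\ell-1}}$ and $V_\ell=\delta^{1+\alpha}$. This is of type (I), with exponent $(1+\alpha)\mu_{\ell-1}$.

Finally, append $b_\ell=\delta$ to a pattern of type (I) with $V_{\ell-1}=\delta^\alpha$. Then $V_\ell=\delta^2$, $\Delta_\ell\le\delta$ and $\pi_\ell=\delta^{2+\alpha/\rho_{\ell-1}}$. This is of type (II), with exponent $\rho_{\ell-1}/(\rho_{\ell-1}+\alpha)$.
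\end{proof}

Take a pattern of type (I) and height $L+1$ with $\delta=\pi\ge d^{-\kappa}$. Its entries lie between two fixed powers of $d$, and $\log(eK)\le C\log(e/\pi)$. Lemma~\ref{lem:adm} and Proposition~\ref{prop:lower}, the latter with a larger $\kappa$, give the following.

\begin{corollary}\label{cor:lower}
For every $\kappa\ge1$ there is an integer $k$ such that, for $d\ge d_0$ and $\pi\in[d^{-\kappa},1)$, some $\cG\subset\sigma(\theta)$ satisfies $\E\norm{f-\E[f\mid\cG]}^2\le C\pi^\rho$ and
\[
I(\theta;U\mid\cG)\le\frac{c\,d\,\pi^{\rho-1}}{\log^k(e/\pi)}\quad\Longrightarrow\quad\E\norm{f-\E[f\mid U,\cG]}^2\ge c\pi^\rho .
\]
\end{corollary}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main} when $\rho>0$]
For (a), apply Corollary~\ref{cor:lower} with $U=D_N$. By Lemma~\ref{lem:info}(i), $I(\theta;D_N\mid\cG)\le CN\pi^\rho$. So the hypothesis holds for $\pi=c_2(d/N)\lambda^{-k}$ if $c_2$ is small, and this $\pi$ exceeds $d^{-\kappa}$ for large $d$. Revealing $\cG$ can only lower the risk, so $R(N,d)\ge c\pi^\rho$.

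For (b), apply Proposition~\ref{prop:lower} with $K=1$, $\pi=c_2d/N$ and
\[
\cA=\Big\{a\in(0,\eta]^L:\ \pi\le\prod_\ell a_\ell^2\le4\pi\Big\}\subset[\sqrt\pi,1]^L .
\]
Conditions (H1) and (H2) are clear. With probability at least $1/2$, all $|Z_\ell|$ and $|\tilde Z_\ell|$ are below a fixed constant, and then $|G'\tilde G'|\ge c\pi$. This gives (H3). Since $I(\theta;D_N\mid\cG)\le CNM\pi=Cc_2dM$, we obtain $R(N,d)\ge cM\pi$ for small $c_2$.

To bound $M$, restrict the coordinates with $\alpha_\ell<\alpha_*$ to $[\eta/2,\eta]$, and put $u_\ell=\log(\eta/a_\ell)\ge0$ for the other $r$ coordinates. These have density at least $c\exp(\alpha_*\sum u_\ell)$. Their sum ranges over an interval of length $\log2$ located at $\frac12\log(1/\pi)+O(1)$. Hence $M\ge c\pi^{-\alpha_*/2}\log^{r-1}(e/\pi)$ for small $c_2$, which proves (b).
\end{proof}

\section{Gaussian Layers and Kernel Methods}\label{sec:gauss}

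In this section the indices $\alpha_\ell\in(0,2]$ are arbitrary. Let $\cK_k$ be the integral operator on $L^2(\Sp)$ with kernel $(x\cdot x')^k$. It is positive and has trace one. Its Hilbert--Schmidt norm gives
\begin{equation}\label{eq:op}
\norm{\cK_k}_{\rm op}\le\Big(\iint(x\cdot x')^{2k}\,dx\,dx'\Big)^{1/2}\le C_kd^{-k/2}.
\end{equation}

\begin{lemma}\label{lem:kernel}
For each $\ell\ge1$, $\E[\phi(Y^{(\ell)}(x))\phi(Y^{(\ell)}(x'))]$ is a power series in $x\cdot x'$. Its coefficients are nonnegative and do not depend on $d$, and infinitely many of them are positive.
\end{lemma}

\begin{proof}
We use induction on $\ell$. Let $m\le\ell$ be the largest index with $\alpha_m=2$. The Gaussian process $Y^{(m)}$ has correlation $q(x\cdot x')$, where $q$ is a nonconstant power series with nonnegative coefficients that do not depend on $d$. This is clear if $m=1$. Otherwise it follows from \eqref{eq:cf} and the induction hypothesis.

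Expand $Y^{(\ell)}$ by \eqref{eq:tree} down to layer $m$. Given the weights and biases above that layer, $\phi(Y^{(\ell)}(x))$ is a fixed bounded function of the i.i.d.\ Gaussian variables $Y_v(x)$ of layer $m$. By Mehler's formula, the kernel equals $\sum_je_j\,q(x\cdot x')^j$, where $e_j$ is the expected squared norm of the $j$-th Wiener chaos component of this function. Its conditional expectation given a single $Y_v(x)$ is bounded and strictly monotone, hence not a polynomial. So infinitely many $e_j$ are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $m\ge2$ be the largest index with $\alpha_m=2$, and expand $f$ down to layer $m$. Let $v$ be the neuron of that layer reached by always following the largest weight. Let $\varepsilon$ be the product of the signs on its path. By \eqref{eq:cf} and Lemma~\ref{lem:kernel}, the covariance of $Y_v$ contains a term $b(x\cdot x')^k$ with $b>0$ and $k>2\kappa$. So we may write
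\[
Y_v=Y^\circ+\sqrt b\,T,\qquad T(x)=\xi\cdot x^{\otimes k},
\]
where $\xi$ is a standard Gaussian tensor independent of $Y^\circ$. Let $\cG$ be generated by all parameters other than $\xi$.

Given $\cG$, the variable $\varepsilon f(x)$ is a strictly increasing function of the standard Gaussian $T(x)$. Thus $c_0:=\E[\varepsilon f(x)T(x)]$ is positive, and it depends on neither $x$ nor $d$. Applying \eqref{eq:DV} to linear functions, and then Lemma~\ref{lem:info}(i), gives
\[
\E\big|\E[\xi\mid D_N,\cG]\big|^2\le2I(\xi;D_N\mid\cG)\le N/\sigma^2 .
\]
The map $\xi\mapsto T$ has squared operator norm $\norm{\cK_k}_{\rm op}$. So by \eqref{eq:op}, $\bar T=\E[T\mid D_N,\cG]$ satisfies $\E\norm{\bar T}^2\le Cd^{\kappa-k/2}\to0$. With $\hat f=\E[f\mid D_N,\cG]$, we get
\[
\E\langle f-\hat f,\varepsilon T\rangle=c_0-\E\langle f,\varepsilon\bar T\rangle\ge c_0/2
\]
for large $d$. Since $\E\norm T^2=1$, it follows that $R(N,d)\ge c_0^2/4$. This also completes (a).
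\end{proof}

Call a predictor \emph{linear} if it has the form $\sum_iy_ih_i$, where the functions $h_i$ depend only on the inputs and on independent randomness. Kernel ridge regression, with any kernel chosen without looking at the labels, is an example. The next theorem follows from a standard dimension count; compare \cite{GMMM}.

\begin{theorem}\label{thm:linear}
For $d\ge d_0$ and $N\le d^\kappa$, every linear predictor has $\E\norm{f-\hat f}^2\ge c$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:kernel}, the operator with kernel $\E f(x)f(x')$ dominates $b\cK_k$ for some $b>0$ and $k>2\kappa$. Let $P$ be the projection onto the span of the $h_i$. It has rank at most $N$ and is independent of $f$. So the risk is at least $b\,\E\operatorname{tr}((1-P)\cK_k)\ge b(1-CNd^{-k/2})$.
\end{proof}

\section{Joint Scaling in Data and Model Size}\label{sec:size}

Empirical scaling laws contain one term for the data and one for the size of the model \cite{Hoffmann}. We measure size by the information that a predictor retains. Let $R(N,Q,d)$ be the infimum of the risk over possibly randomized predictors with $I(D_N;\hat f)\le Q$. Every predictor stored in $Q$ bits satisfies this constraint.

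\begin{theorem}
Suppose that $\rho>0$, and let $\kappa\ge1$. There are $C,d_0$ such that, with $\omega(z)=C\log^C(ez)$, for $d\ge d_0$ and $N,Q\in[d,d^\kappa]$,
\[
\frac{(d/N)^\rho}{\omega(N/d)}+\frac{(d/Q)^{\frac\rho{1-\rho}}}{\omega(Q/d)}\le R(N,Q,d)\le\omega(N/d)\Big(\frac dN\Big)^\rho+\omega(Q/d)\Big(\frac dQ\Big)^{\frac\rho{1-\rho}}.
\]
\end{theorem}

\begin{proof}
Clearly $R(N,Q,d)\ge R(N,d)$. Also, $I(\theta;\hat f\mid\cG)\le I(\theta;\hat f)\le Q$ for every $\cG\subset\sigma(\theta)$. Apply Corollary~\ref{cor:lower} with $U=\hat f$, with $\kappa/(1-\rho)$ in place of $\kappa$, and with
\[
\pi^{\rho-1}=C_3(Q/d)\log^k(eQ/d)
\]
for a large constant $C_3$. This gives the second term of the lower bound.

For the upper bound, let $t^{1-\rho}=c(Q/d)\log^{-L-1}(eQ/d)$ with $c$ small. If $t<1$, then $Q/d$ is bounded and the zero predictor suffices. Otherwise, by Lemma~\ref{lem:exp}, the code in \eqref{eq:code} has information at most $Q$. Draw $\theta^\circ$ from the posterior given $D_N$. Let $f^\circ$ be its network, let $U^\circ$ be its code, and put $\hat f=\E[f^\circ\mid U^\circ]$. Since $\theta^\circ$ has the prior law, $I(D_N;\hat f)\le I(\theta^\circ;U^\circ)\le Q$. Finally, $\E\norm{f-f^\circ}^2=2R(N,d)$, so
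\[
\E\norm{f-\hat f}^2\le4R(N,d)+Ct^{-\rho}\log^{L+1}(et).\qedhere
\]
\end{proof}

\appendix

\section{Auxiliary Lemmas}

The first lemma quantifies the effect of saturation.

\begin{lemma}\label{lem:smooth}
Let $F,F_1,F_2$ be bounded monotone $C^1$ functions on $\R$, and let $Z$ have a density bounded by $C_0$. The constants below depend only on $C_0$.
\begin{enumerate}[(i)]
\item If $\Delta$ is independent of $Z$, then
\[
\E(F(Z+\Delta)-F(Z))^2\le C_0\min\{\cE(F)\,\E\Delta^2,\ \osc(F)^2\,\E|\Delta|\}.
\]
\item Let $g(u)=F(Z+au)$ for $u\in[-1,1]$. Then $\E\cE(g)\le C\gamma(a)\cE(F)$, and
\[
\E\osc(g)^2\le C\min\{\gamma(a)\cE(F),\ \min(1,|a|)\osc(F)^2\}.
\]
\item If $(Z_1,Z_2)$ has a joint density bounded by $C_0$ and $g_i(u)=F_i(Z_i+au)$ on $[-1,1]$, then $\E[\cE(g_1)\cE(g_2)]\le C\gamma(a)^2\cE(F_1)\cE(F_2)$.
\item Every $C^1$ function $g$ on $[-1,1]$ satisfies $\cE(g\circ\phi)\le\norm{\phi'}_\infty\cE(g)$.
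\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from
\[
\int(F(y+\delta)-F(y))^2dy\le\delta^2\cE(F),\qquad\int|F(y+\delta)-F(y)|\,dy=|\delta|\osc(F).
\]
For (ii), let $p$ be the density of $Z$. Then
\[
\E\cE(g)=a^2\int F'(y)^2\int_{-1}^1p(y-au)\,du\,dy,
\]
and the inner integral is at most $\min(2C_0,1/|a|)$. The bounds on $\osc(g)$ follow from $\osc(g)^2\le2\cE(g)$, from $\osc(g)\le\osc(F)$, and from (i). Part (iii) is the same computation in two dimensions, where the inner integral is at most $\min(4C_0,a^{-2})$. Part (iv) is the substitution $u=\phi(y)$.
\end{proof}

We use the Donsker--Varadhan inequality \cite{BLM}. For probability measures $P,P'$ and a $P$-integrable function $\Phi$, it states that
\begin{equation}\label{eq:DV}
\int\Phi\,dP\le\mathrm{KL}(P\,\|\,P')+\log\int e^\Phi\,dP'.
\end{equation}
The next lemma is standard; see \cite{HO} for results of this kind.

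\begin{lemma}\label{lem:info}
Let $\theta$ determine $f$, and let $(\theta,U)$ be independent of the inputs and the noise. Then
\[
\textup{(i)}\ \ I(\theta;D_N\mid U)\le\frac N{2\sigma^2}\E\norm{f-\E[f\mid U]}^2,\qquad
\textup{(ii)}\ \ R(N,d)\le\frac{2(1+\sigma^2)}NI(\theta;D_N).
\]
\end{lemma}

\begin{proof}
(i) Given $U$ and the inputs, the mutual information is at most the mean divergence of the law of the labels given $\theta$ from any fixed law. Take the Gaussian law with means $\E[f(x_i)\mid U,x_i]$ and variances $\sigma^2$.

(ii) By the chain rule, $I(\theta;D_N)$ is the sum over $0\le i<N$ of the mean divergence of $\mathcal N(f(x_{i+1}),\sigma^2)$ from the predictive law of $y_{i+1}$. Since $|f|\le1$, Hoeffding's lemma shows that the predictive law is sub-Gaussian with variance proxy $1+\sigma^2$. By \eqref{eq:DV} for linear $\Phi$, the $i$-th term is at least $R(i,d)/(2+2\sigma^2)$. Finally, $R(i,d)\ge R(N,d)$.
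\end{proof}

\begin{lemma}\label{lem:density}
If $|x\cdot x'|\le\frac12$, then $(Y^{(\ell)}(x),Y^{(\ell)}(x'))$ has a density bounded by $C$.
\end{lemma}

\begin{proof}
For $\ell=1$, the pair is Gaussian, and the eigenvalues of its covariance are at least $1/2$. Suppose that the claim holds for the pair $(Y,Y')$ of layer $\ell-1$. Its marginal laws are fixed, so it lies in a fixed square with probability at least $3/4$. On that square, $\phi'$ is bounded below. Hence, for $\max(|t|,|t'|)=1$,
\[
\mathbf P\big(|t\phi(Y)+t'\phi(Y')|\le\delta\big)\le\tfrac14+C\delta\le\tfrac12
\]
for a small constant $\delta$. By \eqref{eq:cf}, the characteristic function at layer $\ell$ is at most $\exp(-c\max(|t|,|t'|)^{\alpha_\ell})$ for all $t,t'$. Fourier inversion gives the claim.
\end{proof}

\begin{lemma}\label{lem:finite}
For fixed $N$ and $d$, the Bayes risk for the target $f_\bn$ tends to $R(N,d)$ as $\min_\ell n_\ell\to\infty$.
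\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_N$ and a test point $x$. Let $\varphi$ be the density of the noise, and set
\[
p_\bn(y)=\E\prod_i\varphi(y_i-f_\bn(x_i)),\qquad q_\bn(y)=\E f_\bn(x)\prod_i\varphi(y_i-f_\bn(x_i)).
\]
The Bayes risk at these inputs is $\E f_\bn(x)^2-\int q_\bn^2/p_\bn$. By convergence of finite-dimensional distributions, the first term converges, and $p_\bn,q_\bn$ converge pointwise to their counterparts for $f$. We have $q_\bn^2/p_\bn\le p_\bn$, and $p_\bn$ converges in $L^1$ by Scheff\'e's lemma. So the integral converges as well. Bounded convergence over the inputs finishes the proof.
\end{proof}

\section{Spherical Harmonics}

Fix $k\ge1$. The spherical harmonics of degree $k$ form a space of dimension $m_k\ge c_kd^k$. For $w\ne0$, write $\hat w=w/|w|$. The zonal harmonic $\psi_w$ is the element of this space defined by
\[
\langle q,\psi_w\rangle=m_k^{-1/2}q(\hat w)\qquad\text{for every harmonic $q$ of degree }k.
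\]
It has norm one. Moreover, $\psi_w(x)=p_{k,d}(\sqrt d\,\hat w\cdot x)$, where $p_{k,d}$ is the $k$-th orthonormal polynomial for the law of $\sqrt d\,\hat w\cdot x$. In particular, for fixed $x$ and Gaussian $w$, the variable $\psi_w(x)$ has mean zero and variance one.

Hypercontractivity on the sphere \cite{Beckner} states that a harmonic $q$ of degree $k$ satisfies
\begin{equation}\label{eq:hyper}
\norm q_{L^p}\le(p-1)^{k/2}\norm q,\qquad p\ge2 .
\end{equation}
If $\norm q\le1$, it follows that $\int|q|^{2j/k}\le(2j)^j$ for all $j\ge1$, and so $\int\exp(|q|^{2/k}/(4e))\le2$. Consequently, there is $c_1>0$, depending only on $k$, such that
\begin{equation}\label{eq:expmom}
\E_w\exp\big(c_1d\,|\langle q,\psi_w\rangle|^{2/k}\big)\le2\qquad\text{whenever }\norm q\le1 .
\end{equation}

\begin{lemma}\label{lem:chi}
Let $(w,B)$ be the parameters of a first-layer neuron. For infinitely many $k$, the number $\E[\phi(w\cdot x+B)\psi_w(x)]$, which does not depend on $x$, has a nonzero limit as $d\to\infty$.
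\end{lemma}

\begin{proof}
The moments of $\sqrt d\,\hat w\cdot x$ converge to those of a standard Gaussian $Z$. So the coefficients of $p_{k,d}$ converge to those of the normalized Hermite polynomial $h_k$. Also $|w|/\sqrt d\to1$ in probability, and $\E\psi_w(x)^2=1$ gives uniform integrability. The limit is therefore $\E[\phi(Z+B)h_k(Z)]$, the $k$-th Hermite coefficient of $z\mapsto\E\phi(z+B)$. This function is bounded and strictly increasing, so it is not a polynomial.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} D.~Aldous and J.~M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In \emph{Probability on Discrete Structures}. Springer, 2004.

\bibitem{Beckner} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA}, 89:4816--4819, 1992.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

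\bibitem{CE} I.~Castillo and P.~Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369, 2024.

\bibitem{CKZ} H.~Cui, F.~Krzakala, and L.~Zdeborov\'a. Bayes-optimal learning of deep random networks of extensive-width. In \emph{ICML}, 2023.

\bibitem{DKLM} L.~Defilippis, F.~Krzakala, B.~Loureiro, and A.~Maillard. Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846, 2026.

\bibitem{DerLee} R.~Der and D.~D. Lee. Beyond Gaussian processes: on the distributions of infinite networks. In \emph{NeurIPS}, 2005.

\bibitem{FFP} S.~Favaro, S.~Fortini, and S.~Peluchetti. Stable behaviour of infinitely wide deep neural networks. arXiv:2003.00394, 2020.

\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49:1029--1054, 2021.

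\bibitem{HO} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 25:2451--2492, 1997.

\bibitem{Hoffmann} J.~Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

\bibitem{JVR} H.~J. Jeon and B.~Van Roy. Information-theoretic foundations for neural scaling laws. arXiv:2407.01456, 2024.

\bibitem{JLLY} P.~Jung, H.~Lee, J.~Lee, and H.~Yang. $\alpha$-Stable convergence of heavy-tailed infinitely-wide neural networks. arXiv:2106.11064, 2021.

\bibitem{Kaplan} J.~Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Dependent} H.~Lee, F.~Ayed, P.~Jung, J.~Lee, H.~Yang, and F.~Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. arXiv:2205.08187, 2022.

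\bibitem{LeeGP} J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. In \emph{ICLR}, 2018.

\bibitem{LB} J.~Lor\'ia and A.~Bhadra. Deep kernel posterior learning under infinite variance prior weights. arXiv:2410.01284, 2024.

\bibitem{Matthews} A.~G. de G. Matthews, J.~Hron, M.~Rowland, R.~E. Turner, and Z.~Ghahramani. Gaussian process behaviour in wide deep neural networks. In \emph{ICLR}, 2018.

\bibitem{Michaud} E.~J. Michaud, Z.~Liu, U.~Girit, and M.~Tegmark. The quantization model of neural scaling. In \emph{NeurIPS}, 2023.

\bibitem{Neal} R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem{NB} M.-T. Nguyen and J.~Barbier. Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395, 2026.

\bibitem{Ren} Y.~Ren, E.~Nichani, D.~Wu, and J.~D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

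\bibitem{ST} G.~Samorodnitsky and M.~S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem{WZ} A.~Wortsman-Zurich, H.~Tabanelli, Y.~Dandi, F.~Krzakala, and B.~Loureiro. Scaling laws from sequential feature recovery: a solvable hierarchical model. arXiv:2605.14567, 2026.

\end{thebibliography}

\end{document}
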